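# Inference on Large-scale Generalized Functional Linear Models from Logarithmically Many Measurements per Curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue and Zhang constructed a bootstrap confidence region for an arbitrary group of regression curves in a generalized functional linear model with exponentially many predictors. Their theorem assumes fully observed trajectories. We prove the same uniform validity when each of $n$ subjects is measured, with noise, at only $m$ independent uniform times. Under sub-Gaussian, sparsity, eigenvalue and growth conditions, $m=2$ suffices for a linear mean, and $m=2\lceil\log n\rceil+1$ suffices for a logistic or Poisson mean. Suppose further that the linear predictor and the $\ell_1$ norm of the coefficients are bounded, truncation error is negligible, and the other complexity parameters are $n^{o(1)}$. Then $m\sim x\log n/\log\log n$ suffices for every $x>1/4$. In the logistic model the constant $1/4$ is sharp, and the optimal estimation rate is $n^{-\min(2x,1/2)+o(1)}$. For fully observed curves and these three means, our region is valid under the conditions of Xue and Zhang with their weighted-orthogonality assumption removed.

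*Key words and phrases:* corrected score, discretely observed curves, high dimensions, multiplier bootstrap, Padé approximation.

## 1. Introduction

The generalized functional linear model links a scalar response to a random curve (James, 2002; Müller and Stadtmüller, 2005). Its large-scale version has $p$ predictors, possibly exponentially many. For independent subjects $i=1,\dots,n$,

$$E(Y_i\mid X_i)=b'(\delta_i),\qquad \delta_i=\alpha_0+\sum_{j=1}^p\int_0^1X_{ij}(t)\beta_j(t)\,dt. \tag{1.1}$$

We consider the linear, logistic and Poisson means, $b'(z)=z$, $e^z/(1+e^z)$ and $e^z$. The errors $\epsilon_i=Y_i-b'(\delta_i)$ may be heterogeneous.

Xue and Yao (2021) tested groups of curves in the linear case, and Jin and Jiang (2024) developed chi-squared tests for the generalized model. The closest work is that of Xue and Zhang (henceforth XZ). Their Theorem 2 shows that a decorrelated score and a multiplier bootstrap give a confidence region for any group of curves, asymptotically exact uniformly in the nominal level.

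These theorems take the integrals of the predictors as data. In practice, including the numerical work of XZ, only finitely many values are recorded. We observe

$$W_{ijl}=X_{ij}(T_{il})+\varepsilon_{ijl},\qquad j\le p,\quad l\le m. \tag{1.2}$$

The times are uniform on $[0,1]$ and independent of $(X_i,Y_i)$. Given $X_i$, the pairs $(T_{il},(\varepsilon_{ijl})_j)$ are i.i.d. in $l$ and independent of $Y_i$. The noise has mean zero given $(X_i,T_{il})$, and its law is unknown.

Replacing integrals by averages introduces errors of variance of order $1/m$. The resulting attenuation suggests that a plug-in method needs $m\gg n^{1/2}$. For linear means, products of measurements from distinct times remove such bias (Yao et al., 2005); see Zhou et al. (2023) for estimation rates. For nonlinear means, a standard approach is to assume a Gaussian model for the curves (James, 2002). We use no parametric model for the curves or the noise, and no smoothness of the sample paths.

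The paper makes three contributions, under the conditions in Appendix A.

1. The conclusion of XZ's Theorem 2 holds under (1.2) with logarithmic $m$, still allowing exponentially many predictors.
2. In the bounded, subpolynomial regime of Corollary 1, the number of measurements needed for near-root-$n$ inference in the logistic model is $(1/4+o(1))\log n/\log\log n$. We know of no earlier result of this kind.
3. We dispense with XZ's condition (A2.2). It asks that the decorrelated predictors stay nearly orthogonal to the nuisance predictors after weighting by $b''$. This is automatic for a linear mean, but otherwise does not follow from their construction.

Several ingredients are borrowed. Corrected scores go back to Stefanski (1989) and Nakamura (1990). Huang and Wang (2001) reweighted the logistic score to obtain exponential terms that replicates can correct. Weighting by $1/b''$ appears in Ma et al. (2021), decorrelation in Ning and Liu (2017), and the analysis of nonconvex corrected losses in Loh and Wainwright (2012). The duality between polynomial approximation and moment matching is due to Lepski et al. (1999); see also Cai and Low (2011). Our additional observation is that an estimating equation needs only a *ratio* of polynomials to approximate the mean. This doubles the attainable order of accuracy, and we show that the doubled order is optimal for the logistic model.

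Section 2 introduces a corrected penalized estimator. Section 3 gives the confidence region and its power. Section 4 determines how many measurements are necessary. Appendix A lists the assumptions and Appendix B contains the proofs.

## 2. Corrected penalized model estimation

Fix an orthonormal basis $\{\phi_k\}$ and a truncation size $s$. Let $\theta_{ijk}$ and $\eta_{jk}$ be the coefficients of $X_{ij}$ and $\beta_j$. Given deterministic scales $\sigma_{jk}>0$, define vectors of length $D=1+ps$:

$$G_i=(1,\theta_{ijk}/\sigma_{jk}),\qquad Z_{il}=(1,W_{ijl}\phi_k(T_{il})/\sigma_{jk}),\qquad \eta=(\alpha_0,\sigma_{jk}\eta_{jk}).$$

For the Fourier basis we take $\sigma_{jk}=1$. Our upper bounds use only the following property of the sampling scheme:

$$\text{given }X_i,\ \ Z_{i1},\dots,Z_{im}\text{ are i.i.d. with mean }G_i\text{ and independent of }Y_i. \tag{2.1}$$

Fully observed curves are the special case $Z_{il}=G_i$, with $m$ as large as we wish.

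Write $\Sigma=E(G_iG_i^\top)$ and $\|\gamma\|_\Sigma^2=\gamma^\top\Sigma\gamma$. Appendix A introduces a fixed moment constant $K$ and the following quantities, which may depend on $n$.

| Symbol | Meaning |
|---|---|
| $B$, $d$ | bounds on the $\ell_1$ norm and the number of nonzero entries of $\eta$ |
| $\tau$ | bound on the truncation error |
| $\kappa$ | lower bound on the smallest eigenvalue of $\Sigma$ |
| $M$ | high-probability bound on the absolute linear predictor |
| $\rho$ | sparsity of the decorrelation vectors |

Put $L=\log(nD)$ and $\Gamma=\exp\{B(\log n)^{1/2}\}$. We write $x\preceq y$ if $x\le C\Gamma^Cy$ for a constant $C$. Under our assumptions, $\Gamma=n^{o(1)}$.

We first replace the working residual $\xi_\infty(y,z)=\{y-b'(z)\}/b''(z)$ by a polynomial in $z$. Choose integers $1\le u_2\le u_1$ with $u_1+u_2+1\le m$. Let

$$P(z)=\sum_{r=0}^{u_1}\frac{u_1!\,(2u_1-r)!}{(2u_1)!\,(u_1-r)!}\,\frac{z^r}{r!},$$

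so that $P(z)/P(-z)$ is the diagonal Padé approximant of $e^z$. Set $V(z)=1$ for the Poisson mean and $V(z)=1+e^z$ for the logistic mean. Let $Q$ be the Taylor polynomial of $V/P$ of degree $u_2$. Define

$$\xi(y,z)=\sum_r c_r(y)z^r=\begin{cases}y-z,&\text{linear},\\ Q(z)\{yP(-z)-P(z)\},&\text{Poisson},\\ Q(z)\{yP(-z)-(1-y)P(z)\},&\text{logistic}.\end{cases}$$

The factor in braces makes the estimating equation nearly unbiased. The factor $Q$ makes its slope nearly constant. The two errors are measured by

$$\pi_1=(2M/u_1)^{2u_1},\qquad \pi_2=(11M/u_2)^{u_2}.$$

For the linear mean, set $\pi_1=\pi_2=0$ and require only $m\ge2$.

Let $\bar Z_{il}$ be $Z_{il}$ with each coordinate clipped at $\pm K_n$, where $K_n=10K(\log n)^{1/2}$. Let $\mathrm{Av}$ denote the average over distinct indices $l_0,\dots,l_r\le m$. The loss and its negative gradient are

$$\mathcal L_i(\gamma)=-\sum_r\frac{c_r(Y_i)}{r+1}\,\mathrm{Av}\prod_{k=0}^r\bar Z_{il_k}^\top\gamma,\qquad S_i(\gamma)=\sum_rc_r(Y_i)\,\mathrm{Av}\,\bar Z_{il_0}\prod_{k=1}^r\bar Z_{il_k}^\top\gamma. \tag{2.2}$$

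Both are computed from the elementary symmetric polynomials in the $m$ numbers $\bar Z_{il}^\top\gamma$. Let $\hat\eta$ be any local minimizer of

$$n^{-1}\sum_i\mathcal L_i(\gamma)+\lambda\|\gamma\|_1\quad\text{over }\|\gamma\|_1\le B,\qquad \lambda=C_1\Gamma^{C_1}\{(L/n)^{1/2}+\tau+\pi_1\},$$

where $C_1$ is a sufficiently large constant depending on $K$.

**Theorem 1.** *Under (2.1) and (C1)–(C4), with probability tending to one, every local minimizer satisfies*

$$\|\hat\eta-\eta\|_\Sigma\preceq\lambda(d/\kappa)^{1/2},\qquad\|\hat\eta-\eta\|_2\preceq\lambda d^{1/2}/\kappa,\qquad\|\hat\eta-\eta\|_1\preceq\lambda d/\kappa.$$

## 3. Inferring a general hypothesis

Let $\mathcal H\subseteq\{1,\dots,p\}$ be any nonempty set, and consider

$$H_0:\ \beta_j=0\text{ for all }j\in\mathcal H.$$

Let $\mathcal A$ index the coordinates of the predictors in $\mathcal H$. Let $\mathcal C$ index the rest, including the intercept. For $a\in\mathcal A$, put $w_a=\Sigma_{\mathcal{CC}}^{-1}\Sigma_{\mathcal Ca}$. Let $v_a\in\mathbb R^D$ equal $1$ at $a$, $-w_a$ on $\mathcal C$, and zero elsewhere.

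We estimate $\Sigma$ by $\hat\Sigma=n^{-1}\sum_i\mathrm{Av}\,\bar Z_{il_0}\bar Z_{il_1}^\top$. We estimate $w_a$ by the linear program

$$\hat w_a\in\arg\min\{\|w\|_1:\ \|\hat\Sigma_{\mathcal Ca}-\hat\Sigma_{\mathcal{CC}}w\|_\infty\le\lambda^*\},\qquad\lambda^*=C_1\Gamma^{C_1}(L/n)^{1/2},$$

and form $\hat v_a$ accordingly. With $S_n=n^{-1}\sum_iS_i$ and independent standard normal multipliers $e_i$, define, for $a\in\mathcal A$,

$$\hat T_a(\gamma_{\mathcal A})=n^{1/2}\hat v_a^\top\{S_n(\hat\eta)+\hat\Sigma_{\cdot\mathcal A}(\hat\eta_{\mathcal A}-\gamma_{\mathcal A})\},\qquad \hat T_{e,a}=n^{-1/2}\sum_ie_i\hat v_a^\top S_i(\hat\eta).$$

Let $c_B(\alpha)$ be the $(1-\alpha)$th quantile of $\|\hat T_e\|_\infty$ given the data. The confidence region consists of the curves whose scaled coefficients $\gamma_{\mathcal A}$ satisfy $\|\hat T(\gamma_{\mathcal A})\|_\infty\le c_B(\alpha)$. We reject $H_0$ when zero lies outside it.

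The linearization error is governed by

$$\iota_n=n^{1/2}(\tau+\pi_1)+\pi_2(dL/\kappa)^{1/2}+\frac{(d+\rho)L}{\kappa n^{1/2}}.$$

**Theorem 2.** *Assume (2.1), (C1)–(C4), and that for every $c>0$,*

$$\Gamma^c\Big\{\iota_n(L/\kappa)^{1/2}+\frac{\rho L^7}{\kappa^2n}\Big\}\to0. \tag{3.1}$$

*Then*

$$\sup_{t\ge0}\big|P\{\|\hat T(\eta_{\mathcal A})\|_\infty\le t\}-P_e(\|\hat T_e\|_\infty\le t)\big|\to0\quad\text{in probability},$$

*and*

$$\sup_{\alpha\in(0,1)}\big|P\{\|\hat T(\eta_{\mathcal A})\|_\infty\le c_B(\alpha)\}-(1-\alpha)\big|\to0.$$

The number of measurements enters (3.1) only through $\pi_1$ and $\pi_2$. Our assumptions give $M=o(\log n)$, so $u_1=u_2=\lceil\log n\rceil$ makes both smaller than $n^{-2}$ eventually. Hence **$m=2\lceil\log n\rceil+1$ suffices whenever the remaining terms of (3.1) vanish**.

*Fully observed curves.* Take $\sigma_{jk}$ to be the root mean square of $\theta_{ijk}$ over $\lceil n^{1/2}\rceil$ subjects that are then set aside. Under XZ's conditions, these scales are all within a factor two of the true ones with probability tending to one. Let $q$ be the number of nonzero curves, let $\nu$ be their Sobolev order, and take the intercept to be bounded. Their (A2.1), (A2.3), (A2.4) and (A3) give (C1)–(C3) with

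$$\kappa\asymp1,\qquad B\asymp q,\qquad d\le qs+1,\qquad\tau\lesssim qs^{1/2-\nu}+n^{-1}.$$

With the degrees above, their (A4) and (A5.4) give (C4) and (3.1). Thus, for the three means considered here, Theorem 2 yields their conclusion for our statistic without (A2.2). It still needs neither eigenvalue decay nor square integrability.

*Discretely observed curves.* Sampling noise does not decrease with $k$, so $\kappa$ now reflects eigenvalue decay. For example, let $\kappa\asymp s^{-a}$, let $q$ and $\rho$ be bounded, and let $L=n^{o(1)}$. Then (3.1) holds for a suitable $s$ if $\nu>3/2+2a$.

**Theorem 3.** *Assume the conditions of Theorem 2, and that $\Gamma^c\rho d(L/n)^{1/2}/\kappa^2\to0$ for every $c$. There is a constant $C$ such that, for fixed $\alpha$, the test rejects with probability tending to one whenever*

$$\|\eta_{\mathcal A}\|_2\gg e^{CB^2}\kappa^{-1}\{d\log(2|\mathcal A|)/n\}^{1/2}.$$

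## 4. How many measurements are necessary

The next result shows that the order of $\pi_1$ cannot be improved for the logistic mean, even without measurement noise.

**Theorem 4.** *Consider the logistic model under (1.2), with the Fourier basis, $m\ge2$, $p\ge2$, $1\in\mathcal H$ and $2\notin\mathcal H$. Let the noise be i.i.d. and independent of everything else, with any fixed centered sub-Gaussian law, possibly degenerate. Put*

$$\vartheta_m=C^{-m}(m!)^{-2}$$

*for a sufficiently large absolute constant $C$. There are two models with the following properties.*

1. *Both satisfy (C1)–(C3) with a fixed $K$, $B=M=d=2$, $\rho=1$, $\tau=1/n$ and $\kappa=s^{-3}/3$.*
2. *The first satisfies $H_0$, while the second has $\beta_1\equiv\vartheta_m$.*
3. *The laws of the observed samples are within total variation distance $1/n$.*

In particular, no test is uniformly consistent against all fixed alternatives when $m$ is bounded. This contrasts with the linear model, where two measurements suffice.

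**Corollary 1.** *Fix $x>0$ and let $m=\lfloor x\log n/\log\log n\rfloor$. Consider a logistic or Poisson mean under (2.1) and (C1)–(C3). Suppose that $B$ and $M$ are bounded, $\tau=1/n$, and $L,d,\rho,1/\kappa$ are $n^{o(1)}$.*

1. *For suitable degrees, $\|\hat\eta-\eta\|_2\le n^{-\min(2x,1/2)+o(1)}$ with probability tending to one.*
2. *If $x>1/4$, then for suitable degrees Theorems 2 and 3 apply. The region is asymptotically exact, and the test detects alternatives of size $n^{-1/2+o(1)}$.*
3. *In the setting of Theorem 4, over any such class whose bounds are at least as permissive as those listed there, no estimator improves the exponent in part 1. Every level-$\alpha$ test has power at most $\alpha+o(1)$ against some alternative of size $n^{-\min(2x,1/2)-o(1)}$.*

The corollary covers, for example, boundedly many active curves with exponentially decaying coefficients, bounded predictors with polynomially decaying eigenvalues, sparse $w_a$, and $s=\lceil\log^2n\rceil$.

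We do not claim that $1/4$ is necessary for Poisson responses, or sufficient when the complexity parameters grow polynomially. The lower bound uses rough predictors, and the upper bounds use the randomness of the sampling times.

## Appendix

## A. Assumptions

The pairs $(X_i,(Z_{il})_l)$ are identically distributed. The constant $K\ge1$ is fixed, while $B,d,\rho,M\ge1$, $\kappa\in(0,1]$ and $\tau\in[1/n,1]$ may depend on $n$. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms.

**(C1)** Every coordinate of $Z_{il}$, and every $v_a^\top Z_{il}$, has $\psi_2$ norm at most $K$.

**(C2)** Given $X_i$, the $\psi_1$ norm of $\epsilon_i$ is at most $Ke^{K|\delta_i|}$. Moreover,

$$\min_{a\in\mathcal A}n^{-1}\sum_iE\{(v_a^\top G_i)^2\epsilon_i^2\}\ge\kappa/K.$$

**(C3)** We have $\|\eta\|_1\le B$, $\|\eta\|_0\le d$, $\max_a\|w_a\|_0\le\rho$, $\lambda_{\min}(\Sigma)\ge\kappa$ and $\|\delta_i-G_i^\top\eta\|_{\psi_2}\le\tau$. Also, $M\le K_nB$ and $P(|\delta_i|>M)\le n^{-20}$.

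**(C4)** For every $c>0$, $\Gamma^c\rho(L/n)^{1/2}/\kappa\to0$. For the nonlinear means, $u_2/\{B(\log n)^{1/2}\}\to\infty$.

The requirement on $M$ is no restriction, since $M=K_nB$ always works. Condition (C4) implies $B=o\{(\log n)^{1/2}\}$, as do the conditions of XZ.

## B. Proofs

Constants $C$ may change from line to line. In Lemmas 2 and 3 they depend only on $K$; afterwards they may also depend on $C_1$. We use $\|\cdot\|_{L_r}$ for moments of random variables.

### B.1 The polynomial residual

**Lemma 1.** *For the Poisson and logistic means:*

(a) $|c_r(y)|\le C(1+|y|)4^r/r!$;

(b) *both $|\xi-\xi_\infty|$ and $|\partial_z\xi-\partial_z\xi_\infty|$ are at most $C(1+|y|)e^{4|z|}(11|z|/u_2)^{u_2}$;*

(c) $|\xi(b'(z),z)|\le2e^{5|z|}(2|z|/u_1)^{2u_1}$.

*Proof.* Write $u=u_1$. The $r$th coefficient of $P$ lies in $[0,2^{-r}/r!]$. Comparing coefficients gives

$$zP''-(z+2u)P'+uP=0.$$

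Since $P(0)=1$, this equation shows that the zeros $z_1,\dots,z_u$ are simple. We locate them by the classical argument of Stieltjes. If $z_1$ has smallest modulus, then

$$z_1+2u=\frac{z_1P''(z_1)}{P'(z_1)}=2\sum_{k>1}\frac1{1-z_k/z_1}.$$

Each fraction has real part at most $1/2$, because $|z_k/z_1|\ge1$. Hence $\mathrm{Re}\,z_1\le-u-1$, and all zeros have modulus greater than $u$.

The coefficients of $1/P$ are therefore dominated by those of $(1-z/u)^{-u}$, which are at most $2^r/r!$ for $r\le u$. It follows that the coefficients of $Q$ are at most $2\cdot3^r/r!$ in absolute value. This proves (a).

Hermite's formula for the Padé remainder (Baker and Graves-Morris, 1996) is

$$P(z)-e^zP(-z)=\frac{(-1)^{u+1}z^{2u+1}}{(2u)!}\int_0^1e^{tz}t^u(1-t)^u\,dt.$$

Now $\xi(b'(z),z)=Q(z)\{e^zP(-z)-P(z)\}/V(z)$. The bounds $|Q(z)|\le2e^{3|z|}$ and $(2u)!\ge(2u/e)^{2u}$ give (c).

Finally, $P(z)Q(z)=V(z)+O(z^{u_2+1})$ by definition. Hermite's formula gives $P(-z)Q(z)=e^{-z}V(z)+O(z^{u_2+1})$. The function $\xi_\infty$ equals $ye^{-z}-1$ or $y(1+e^{-z})-(1-y)(1+e^z)$. So $\xi$ and $\xi_\infty$ have the same Taylor coefficients through degree $u_2$, and both obey (a). Summing the remaining terms gives (b). ∎

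For the linear mean, (a) holds and the left sides of (b) and (c) vanish.

### B.2 Concentration and bias

Let $\mathcal V$ consist of the coordinate vectors and the $v_a$. Since $\kappa\|v_a\|_2^2\le v_a^\top\Sigma v_a\le\Sigma_{aa}\le K^2$, (C4) gives

$$\|v\|_1^2\le2K^2\rho/\kappa\le Cn/L,\qquad v\in\mathcal V. \tag{B.1}$$

Clipping changes each coordinate of $Z_{il}$ by at most $Cn^{-6}$ in $L_8$. Put $\bar G_i=E(\bar Z_{il}\mid X_i)$. For $v\in\mathcal V$,

$$\|v^\top\bar Z_{il}\|_{L_8}\le C,\qquad\|v^\top(\bar G_i-G_i)\|_{L_8}\le Cn^{-5}.$$

By (C2) and (C3), $\|Y_i\|_{L_8}\le Ce^{CB^2}\preceq1$, and $P(|Y_i|>C\Gamma^C)\le2n^{-20}$ for large $C$. Let $\bar Y_i$ be $Y_i$ clipped at this level. With probability tending to one no response is altered, so we use $\bar Y_i$ in (2.2) throughout the proofs. Let $\bar\delta_i$ be $\delta_i$ clipped at $\pm M$. Hölder's inequality gives

$$\|Y_i-\bar Y_i\|_{L_4}+\|E(\bar Y_i\mid X_i)-b'(\bar\delta_i)\|_{L_2}\preceq n^{-2},\qquad\|\bar\delta_i-\bar G_i^\top\eta\|_{L_2}\preceq\tau. \tag{B.2}$$

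Below, $\gamma$ and $\gamma'$ range over the $\ell_1$ ball of radius $B$. Thus $|\bar Z_{il}^\top\gamma|$, $|\bar G_i^\top\gamma|$ and $|\bar\delta_i|$ are at most $K_nB=10K\log\Gamma$. Write $\bar S=ES_n$.

**Lemma 2.** *With probability tending to one, uniformly over $v\in\mathcal V$, $\gamma$ and $\gamma'$,*

$$|v^\top(S_n-\bar S)(\gamma)|+\|(\hat\Sigma-\Sigma)v\|_\infty\preceq(L/n)^{1/2},$$

$$|v^\top\{(S_n-\bar S)(\gamma)-(S_n-\bar S)(\gamma')\}|\preceq(L/n)^{1/2}\|\gamma-\gamma'\|_1,$$

*and $(nm)^{-1}\sum_{i,l}(v^\top\bar Z_{il})^2\preceq1$.*

*Proof.* The degree-$r$ part of $v^\top S_i(\gamma)$ is the inner product of $\gamma^{\otimes r}$ with the array

$$c_r(\bar Y_i)\,\mathrm{Av}\,(v^\top\bar Z_{il_0})\bar Z_{il_1,a_1}\cdots\bar Z_{il_r,a_r}.$$

Put $h_r=C\Gamma^C4^rK_n^{r+1}/r!$. Each entry has $L_2$ norm at most $h_r$ and absolute value at most $h_r\|v\|_1$. Over all $v$, there are at most $2D^{r+1}$ entries.

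Apply Bernstein's inequality with exponent $3(r+1)L$, and use (B.1). With probability $1-O(1/n)$, simultaneously in $r$, every sample average deviates from its mean by at most $C(r+1)h_r(L/n)^{1/2}$.

We have $\|\gamma^{\otimes r}\|_1\le B^r$ and $\|\gamma^{\otimes r}-\gamma'^{\otimes r}\|_1\le rB^{r-1}\|\gamma-\gamma'\|_1$. Since $\sum_r(r+1)^2h_rB^r\preceq1$, the claims about $S_n$ follow.

The same argument with $r=1$ applies to $\hat\Sigma v$, whose mean differs from $\Sigma v$ by $O(n^{-5})$ in each entry. The last claim is Bernstein's inequality for variables with bounded mean and size at most $K_n^2\|v\|_1^2$. ∎

**Lemma 3.** *For large $n$, uniformly over $v\in\mathcal V$ and $\gamma$, with $\Delta=\gamma-\eta$:*

(a) $\{\bar S(\eta)-\bar S(\gamma)\}^\top\Delta\ge C^{-1}\Gamma^{-C}\|\Delta\|_\Sigma^2-C\Gamma^Cn^{-2}\|\Delta\|_1$;

(b) $|v^\top\{ES_i(\gamma)+\Sigma\Delta\}|\preceq\tau+\pi_1+\pi_2\|\Delta\|_\Sigma+\|\Delta\|_\Sigma^2$ *for every $i$;*

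(c) $n^{-1}\sum_i\mathrm{var}\{v_a^\top S_i(\eta)\}\ge C^{-1}\Gamma^{-C}\kappa$ *for every $a\in\mathcal A$.*

*Proof.* The indices in (2.2) are distinct, so (2.1) gives

$$E\{S_i(\gamma)\mid X_i,Y_i\}=\bar G_i\,\xi(\bar Y_i,\bar G_i^\top\gamma). \tag{B.3}$$

Put $g(z)=\xi(b'(\bar\delta_i),z)$. Since $\xi$ is affine in $y$, (B.2) shows that $v^\top ES_i(\gamma)$ differs from $E\{v^\top\bar G_i\,g(\bar G_i^\top\gamma)\}$ by an amount $\preceq n^{-2}$.

Consider $|z|\le K_nB$. For all three means, $-\partial_z\xi_\infty(b'(\bar\delta_i),z)$ is at least $e^{-2K_nB}$, and it equals one at $z=\bar\delta_i$. Lemma 1 and $u_2/(K_nB)\to\infty$ therefore give

$$-g'\ge\tfrac12e^{-2K_nB},\qquad|g'|+|g''|\preceq1,\qquad|g(\bar\delta_i)|\preceq\pi_1,\qquad|g'(\bar\delta_i)+1|\preceq\pi_2.$$

The first bound proves (a), because $E(\bar G_i^\top\Delta)^2\ge\|\Delta\|_\Sigma^2-Cn^{-6}\|\Delta\|_1^2$.

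The other bounds and Taylor's theorem give

$$|g(\bar G_i^\top\gamma)+\bar G_i^\top\Delta|\preceq\pi_1+|\bar G_i^\top\eta-\bar\delta_i|+\pi_2|\bar G_i^\top\Delta|+(\bar G_i^\top\Delta)^2.$$

Multiply by $|v^\top\bar G_i|$ and take expectations. Use Cauchy–Schwarz and (B.2) on the first three terms. For the fourth, use $E(|v^\top\bar G_i|-K_n)_+\le Cn^{-5}$, which follows from (C1). This proves (b).

By (B.3),

$$\mathrm{var}\{v_a^\top S_i(\eta)\}\ge E\big[(v_a^\top\bar G_i)^2\{\partial_y\xi(0,\bar G_i^\top\eta)\}^2\,\mathrm{var}(\bar Y_i\mid X_i)\big].$$

We have $\partial_y\xi_\infty=1/b''\ge e^{-|z|}$. Lemma 1(b), applied at $y=0$ and $y=1$, gives $\partial_y\xi\ge e^{-K_nB}/2$ on the relevant range. By (B.2), the $L_2$ distance between $v_a^\top\bar G_i\{\bar Y_i-E(\bar Y_i\mid X_i)\}$ and $v_a^\top G_i\epsilon_i$ is $\preceq n^{-2}$. Now (c) follows from (C2), since $\kappa\ge1/n$ eventually. ∎

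### B.3 Proof of Theorem 1

Put $\Delta=\hat\eta-\eta$. Local optimality along the segment towards $\eta$ gives

$$-S_n(\hat\eta)^\top\Delta\le\lambda(\|\eta\|_1-\|\hat\eta\|_1).$$

Lemma 3(b) at $\gamma=\eta$ gives $\|\bar S(\eta)\|_\infty\preceq\tau+\pi_1$. By Lemmas 2 and 3(a), for large $C_1$ the left side is at least

$$C^{-1}\Gamma^{-C}\|\Delta\|_\Sigma^2-\lambda\|\Delta\|_1/2.$$

With $I$ the support of $\eta$, we obtain

$$C^{-1}\Gamma^{-C}\|\Delta\|_\Sigma^2\le\tfrac32\lambda\|\Delta_I\|_1-\tfrac12\lambda\|\Delta_{I^c}\|_1.$$

Hence $\|\Delta\|_1\le4d^{1/2}\|\Delta\|_2\le4(d/\kappa)^{1/2}\|\Delta\|_\Sigma$. Substituting this into the last display gives all three bounds. ∎

### B.4 Proof of Theorem 2

*Step 1: decorrelation.* By Lemma 2, every $w_a$ is feasible. Hence $h=\hat w_a-w_a$ satisfies $\|h\|_1\le2\rho^{1/2}\|h\|_2$ and $\|\hat\Sigma_{\mathcal{CC}}h\|_\infty\le2\lambda^*$. Therefore

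$$\kappa\|h\|_2^2\le2\lambda^*\|h\|_1+\lambda^*\|h\|_1^2.$$

By (C4), $\rho\lambda^*/\kappa\to0$, and so

$$\max_a\|\hat v_a-v_a\|_1\le C\rho\lambda^*/\kappa\to0. \tag{B.4}$$

Consequently, the linear bounds in Lemmas 2 and 3(b) hold for $\hat v_a$ as well.

*Step 2: linearization.* Condition (3.1) gives $\lambda\preceq(L/n)^{1/2}$. With $\Delta=\hat\eta-\eta$,

$$\begin{aligned}S_n(\hat\eta)+\hat\Sigma_{\cdot\mathcal A}\Delta_{\mathcal A}={}&(S_n-\bar S)(\eta)+\{(S_n-\bar S)(\hat\eta)-(S_n-\bar S)(\eta)\}\\&+\{\bar S(\hat\eta)+\Sigma\Delta\}+(\hat\Sigma-\Sigma)\Delta-\hat\Sigma_{\cdot\mathcal C}\Delta_{\mathcal C}.\end{aligned}$$

Multiply by $\hat v_a^\top$. In the first term, replacing $\hat v_a$ by $v_a$ costs $\preceq\rho L/(\kappa n)$. The second and fourth terms are $\preceq(L/n)^{1/2}\|\Delta\|_1$ by Lemma 2. The fifth obeys the same bound by the constraint defining $\hat w_a$. Lemma 3(b) controls the third.

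Put $\zeta_{ia}=v_a^\top S_i(\eta)$. Theorem 1 now gives, with probability tending to one,

$$\max_a\Big|\hat T_a(\eta_{\mathcal A})-n^{-1/2}\sum_i(\zeta_{ia}-E\zeta_{ia})\Big|\preceq\iota_n. \tag{B.5}$$

*Step 3: Gaussian approximation.* We use three published facts, for vectors of dimension at most $D$.

- **(G1)** Let independent centered vectors have coordinates bounded by $b\ge1$ and average variances equal to one. On rectangles, the law of their normalized sum differs from the Gaussian law with the same covariance by at most $C(b^2L^7/n)^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).
- **(G2)** Let two centered Gaussian vectors have covariances differing entrywise by at most $\varpi$, and let one have unit variances. Their laws differ on rectangles by at most $C\varpi^{1/2}L$ (Chernozhukov et al., 2022, Proposition 2.1).
- **(G3)** If a centered Gaussian vector $N$ has all variances at least $\sigma^2$, then $P(t<\|N\|_\infty\le t+x)\le CxL^{1/2}/\sigma$ (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1).

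Let $N$ be centered Gaussian with covariance $n^{-1}\sum_i\mathrm{cov}(\zeta_i)$. We have $|\zeta_{ia}|\preceq\|v_a\|_1$. By (B.1) and Lemma 3(c), the standardized summands are bounded by some $b\preceq\rho^{1/2}/\kappa$. Combining (G1), (G3), (B.5) and (3.1),

$$\sup_t|P\{\|\hat T(\eta_{\mathcal A})\|_\infty\le t\}-P(\|N\|_\infty\le t)|\to0. \tag{B.6}$$

*Step 4: bootstrap.* The series (2.2) and Lemma 1(a) give

$$|\hat v_a^\top S_i(\hat\eta)-\zeta_{ia}|\preceq\|\hat v_a-v_a\|_1+\|\Delta\|_1\,m^{-1}\sum_l|v_a^\top\bar Z_{il}|.$$

By Lemma 2, (B.4) and Theorem 1, the root mean square of these differences is $\preceq(d+\rho)(L/n)^{1/2}/\kappa$, uniformly in $a$. A Gaussian union bound then gives

$$\Big\|\hat T_e-n^{-1/2}\sum_ie_i\zeta_i\Big\|_\infty\preceq\iota_n$$

with conditional probability at least $1-1/n$, on an event of probability tending to one.

Standardize each coordinate by the standard deviation of $N_a$. By Bernstein's inequality and Lemma 3(b), with probability tending to one, $n^{-1}\sum_i\zeta_i\zeta_i^\top$ differs entrywise from the covariance of $N$ by

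$$\varpi\preceq b(L/n)^{1/2}+b^2L/n+(\tau+\pi_1)^2/\kappa.$$

Condition (3.1) gives $\varpi L^2\to0$. By (G2) and (G3), (B.6) also holds in probability for the conditional law of $\|\hat T_e\|_\infty$. This proves the first assertion.

The distribution function of $\|N\|_\infty$ is deterministic and continuous. Thus there is $o_n\to0$ such that, with probability tending to one and for all $\alpha$, $c_B(\alpha)$ lies between its quantiles at levels $1-\alpha\pm o_n$. Quantiles at levels outside $(0,1)$ are read as $\pm\infty$. The second assertion follows from (B.6). ∎

### B.5 Proof of Theorem 3

Clipping does not increase absolute values, so $\|\bar Z_{il}^\top\eta\|_{\psi_2}\le KB$. By Hölder's inequality,

$$\|\zeta_{ia}\|_{L_2}\le C(1+\|Y_i\|_{L_6})\sum_r(CBr^{1/2})^r/r!\le Ce^{CB^2}.$$

The preceding proof therefore shows that $c_B(\alpha)$ and $\|\hat T(\eta_{\mathcal A})\|_\infty$ are both $O_P\{e^{CB^2}\log^{1/2}(2|\mathcal A|)\}$.

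Next,

$$\hat T_a(0)-\hat T_a(\eta_{\mathcal A})=n^{1/2}\hat v_a^\top\hat\Sigma_{\cdot\mathcal A}\eta_{\mathcal A}.$$

The matrix $\Omega$ with rows $v_a^\top\Sigma_{\cdot\mathcal A}$ is a Schur complement of $\Sigma$, so its eigenvalues are at least $\kappa$. Hence

$$\|\Omega\eta_{\mathcal A}\|_\infty\ge\frac{\eta_{\mathcal A}^\top\Omega\eta_{\mathcal A}}{\|\eta_{\mathcal A}\|_1}\ge\kappa d^{-1/2}\|\eta_{\mathcal A}\|_2.$$

By Lemma 2 and (B.4), estimating $\Omega$ changes the left side by at most $C(\rho\lambda^*/\kappa)d^{1/2}\|\eta_{\mathcal A}\|_2$. This is of smaller order by assumption, and the result follows. ∎

### B.6 Proof of Theorem 4

All integrals below are over $[-1,1]$ unless stated otherwise. For a polynomial $F$, let $[F]$ be the sum of the absolute values of its coefficients.

*Step 1: an inequality for exponential polynomials.* If $A$ and $F$ have degree at most $m$ and $R=A+e^zF$, then

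$$[F]\le C^m(m!)^2\int|R|. \tag{B.7}$$

To prove this, put $F_1=(1+\partial)^{m+1}F$, so that $R^{(m+1)}=e^zF_1$. The function

$$h(z)=(1-z^2)^{m+1}e^{-z}F_1(z)$$

vanishes at $\pm1$ together with its first $m$ derivatives. Integration by parts, followed by Cauchy's estimate on circles of radius one, gives

$$\int(1-z^2)^{m+1}F_1^2=\Big|\int R\,h^{(m+1)}\Big|\le C^mm!\,[F_1]\int|R|.$$

The left side is at least $(3/4)^{m+1}\int_{-1/2}^{1/2}F_1^2\ge C^{-m}[F_1]^2$. The last inequality follows by expanding $F_1$ in the orthonormal Legendre polynomials on $[-1/2,1/2]$, whose coefficient sums are at most $C^m$. Thus $[F_1]\le C^mm!\int|R|$.

Finally,

$$F=\sum_{j=0}^m(-1)^j\binom{m+j}{j}F_1^{(j)},$$

so $[F]\le2^{2m+1}m!\,[F_1]$. This proves (B.7).

*Step 2: moment matching.* Let $\mu_t(z)=e^{z+t}/(1+e^{z+t})$, with $|t|\le1$. For polynomials $A$ and $A_1$ of degree at most $m$,

$$(1+e^{z+t})(A+A_1\mu_t)=A+e^zF,\qquad F=e^t(A+A_1).$$

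Inequality (B.7) bounds $\int|F|$, hence $\int|A|$, and hence

$$\int|A_1|\le C^m(m!)^2\int|A+A_1\mu_t|.$$

Since $|\mu_t-\mu_0|\le|t|/4$, for $|t|\le\vartheta_m$ we obtain

$$\Big|\int A_1(\mu_t-\mu_0)\Big|\le\frac12\int|A+A_1\mu_t|.$$

So $A+A_1\mu_t\mapsto-\int A_1(\mu_t-\mu_0)$ is a well-defined linear functional of norm at most $1/2$ on a subspace of $L_1$. By the Hahn–Banach theorem, there is $f_t$ with $\|f_t\|_\infty\le1/2$ such that

$$\int z^rf_t=0,\qquad\int z^r\mu_t(1+f_t)=\int z^r\mu_0,\qquad0\le r\le m. \tag{B.8}$$

*Step 3: the two models.* Let $U_1$ be a random sign. In the first model, $U_2$ is uniform on $[-1,1]$ and independent of $U_1$. In the second, $U_2$ has conditional density $(1+f_{\vartheta_mU_1})/2$ given $U_1$.

Divide $[0,1]$ into $n^2m^2$ equal cells, and regard each cell as a circle. Independently in each cell, place a uniformly rotated arc covering a fraction $(1+U_2)/2$ of it. Let $\chi(t)$ equal $1$ on these arcs and $-1$ elsewhere. Then $\int_0^1\chi=U_2$ and $E\{\chi(t)\mid U_1,U_2\}=U_2$.

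With further independent signs $o_{jk}$, set

$$X_1=U_1+\sum_{k\ge2}k^{-3/2}o_{1k}\phi_k,\qquad X_2=\chi+\sum_{k\ge2}k^{-3/2}o_{2k}\phi_k,$$

and $X_j=\sum_{k\ge1}k^{-3/2}o_{jk}\phi_k$ for $j>2$. Take $\beta_2\equiv1$. Take $\beta_1\equiv0$ in the first model and $\beta_1\equiv\vartheta_m$ in the second. The intercept and all other regression curves vanish. The linear predictors are therefore $U_2$ and $U_2+\vartheta_mU_1$.

The curves are uniformly bounded. By (B.8), $E(U_2\mid U_1)=0$ and $E(U_2^2\mid U_1)=1/3$ in both models. It follows that different predictors are uncorrelated, $w_a=0$, and $\lambda_{\min}(\Sigma)\ge s^{-3}/3$. The response variance is bounded below because $|\delta_i|\le2$. Thus (C1)–(C3) hold as stated.

With probability at least $1-1/n$, no subject has two sampling times in one cell. Condition on such times and on $(U_1,U_2)$. The $m$ sampled values of $\chi$ then equal $(y_1,\dots,y_m)\in\{\pm1\}^m$ with probability

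$$\prod_{l=1}^m(1+y_lU_2)/2.$$

This is a polynomial of degree $m$ in $U_2$. By (B.8), the joint law of these values, $U_1$ and $Y$ is the same in both models. All other inputs to the observations are independent of them and have a common law. Hence the total variation distance is at most $1/n$. ∎

### B.7 Proof of Corollary 1

For part 1, take $u_2=\lceil(\log n)^{3/4}\rceil$ and $u_1=m-1-u_2$. Then (C4) holds and $\pi_1=n^{-2x+o(1)}$, so Theorem 1 gives the claim.

For part 2, choose $\varepsilon\in(0,1/3)$ with $2(1-\varepsilon)x>1/2$. Take $u_2=\lfloor\varepsilon m\rfloor$ and $u_1=m-1-u_2$. Then

$$\pi_1=n^{-2(1-\varepsilon)x+o(1)},\qquad\pi_2=n^{-\varepsilon x+o(1)}.$$

Conditions (C4) and (3.1), and the additional condition of Theorem 3, all follow.

For part 3 with $x\le1/4$, apply Theorem 4 and note that $\vartheta_m=n^{-2x+o(1)}$. For $x>1/4$, keep the predictor law of its first model and compare $\beta_1\equiv0$ with $\beta_1\equiv n^{-1/2}/\log n$. Even with fully observed curves, the Kullback–Leibler divergence between the samples is at most $1/(8\log^2n)$. In both cases the total variation distance tends to zero, which gives the claims for tests and estimators. ∎

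## References

Baker, G. A. and P. Graves-Morris (1996). *Padé Approximants* (2nd ed.). Cambridge University Press.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics 39*, 1012–1041.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability 45*, 2309–2352.

Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *The Annals of Statistics 50*, 2562–2586.

Huang, Y. and C. Y. Wang (2001). Consistent functional methods for logistic regression with errors in covariates. *Journal of the American Statistical Association 96*, 1469–1482.

James, G. M. (2002). Generalized linear models with functional predictors. *Journal of the Royal Statistical Society, Series B 64*, 411–432.

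Jin, H. and F. Jiang (2024). High dimensional test for functional covariates. arXiv:2405.08912.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Loh, P.-L. and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *The Annals of Statistics 40*, 1637–1664.

Ma, R., T. T. Cai, and H. Li (2021). Global and simultaneous hypothesis testing for high-dimensional logistic regression models. *Journal of the American Statistical Association 116*, 984–998.

Müller, H.-G. and U. Stadtmüller (2005). Generalized functional linear models. *The Annals of Statistics 33*, 774–805.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika 77*, 127–137.

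Ning, Y. and H. Liu (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *The Annals of Statistics 45*, 158–195.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics, Theory and Methods 18*, 4335–4358.

Xue, K. and F. Yao (2021). Hypothesis testing in large-scale functional linear regression. *Statistica Sinica 31*, 1101–1123.

Xue, K. and R. Zhang. Inference on large-scale generalized functional linear model. *Statistica Sinica*, doi:10.5705/ss.202023.0356.

Yao, F., H.-G. Müller, and J.-L. Wang (2005). Functional linear regression analysis for longitudinal data. *The Annals of Statistics 33*, 2873–2903.

Zhou, H., F. Yao, and H. Zhang (2023). Functional linear regression for discretely observed data: from ideal to reality. *Biometrika 110*, 381–393.
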